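# Distributed Sensing of a Sparse Wideband with Few Binary Mixers: The Optimal Order of the Number of Users at Every SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—Khalfi, Elmaghbub and Hamdaoui state that $M>1$ Bernoulli measurements per user reveal the occupied bands as the number of cooperating users tends to infinity. We determine how many users are needed. Let at most $K\le N^\theta$ of $N$ bands be occupied, with $\theta<1$ fixed, let $\rho$ be the per-band SNR, and let $2\le M\le D:=K+N/(1+\rho)$. For independent Gaussian signals, the least number of users over all non-adaptive $\pm1$ sensing matrices has order**
$$\Big(1+\frac1\rho\Big)^2\frac{D\log N}{M\min\{M,\ \log N,\ \log(2+\rho K/N)\}}.$$
**The upper bound also holds under unknown independent fading with suitably bounded densities. It uses correlated Bernoulli rows. With independent entries and $M/D$ small, the number of users must be quadratic in $D/M$. When $M\to\infty$, $M=o(\min\{K,\log N\})$ and $\rho K/N\ge2^{5M^2}$, we also find the sharp threshold $K\log_2(N/K)/M^2$ for adaptive $\pm1$ designs. Two stages attain it, and one stage does if $K=N^{o(1)}$.**

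***Index Terms*—Cooperative spectrum sensing; joint support recovery; binary sensing matrices; noise folding.**

## I. Introduction

In cooperative wideband spectrum sensing (WSS), each secondary user (SU) mixes its received signal with a few $\pm1$ sequences, one per hardware branch. A fusion center then decides which bands are occupied. Fading gives every SU a different signal, but the set of occupied bands is common to all of them.

The main theorem of Khalfi, Elmaghbub and Hamdaoui [1] states that, with independent Bernoulli entries and $M>1$ branches, a greedy algorithm finds this set with probability tending to one as the number $J$ of SUs grows. It gives no rate. The best rate we know for such matrices, in the noiseless case with $(\log K)^2\le M<K/2$, is $J=O((K/M)^2\log N)$ [3]. Three questions remain:

- *Choice of sequences:* Can the same hardware do better with other $\pm1$ sequences?
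- *Folded noise:* How does the noise in the vacant bands affect $J$?
- *Binary mixing:* How much can one SU contribute when noise is negligible?

For $K\le N^\theta$ and $2\le M\le D$, in the model of Section II, our contributions are as follows.

- We find the optimal order of $J$ over all non-adaptive $\pm1$ designs, at every SNR (Theorem 1). A fixed number of blocks with arbitrary column weights is allowed.
- We show that an SU with $M$ binary branches contributes at most about $M^2$ bits, whatever the SNR and even with feedback. At high SNR, with $M\to\infty$ and $M=o(\min\{K,\log N\})$, this limit is attained (Theorem 2).
- We show that independent Bernoulli entries force a quadratic dependence on $D/M$ for every decoder, once $M/D$ is below a constant (Theorem 3). At high SNR with $M\le\log N$, our design then saves a factor of order $K$.

Section II gives the model and Section III reviews earlier work. Section IV contains the technique and its analysis. Section V compares it with independent Bernoulli sensing, and Section VI concludes.

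## II. Wideband Spectrum Sensing Model

There are $N$ bands, divided into $g$ blocks. The occupied set $\Omega$ is unknown, and so is its size, apart from the bound $|\Omega|\le K$. SU $j$ observes
$$y_j=\Psi_jx_j\in\mathbb R^M,\qquad x_{j,n}=s_{j,n}+w_{j,n}.\tag{1}$$
The noises $w_{j,n}$ are $\mathcal N(0,1)$, and $s_{j,n}=0$ for $n\notin\Omega$. Given $\Omega$, all signals and noises are independent. For $n\in\Omega$ we assume that
$$s_{j,n}\text{ has a density bounded by }\rho^{-1/2}.\tag{2}$$
These laws are unknown and may depend on $j$ and $n$. No upper bound on received power is imposed. Condition (2) holds for Gaussian signals of variance at least $\rho$. It also holds for Rayleigh-faded Gaussian signals of variance at least $\rho$, which have Laplace laws.

As in [1], the entries of a column in block $i$ are $\pm1/\omega_i$, where $\omega_1,\dots,\omega_g>0$ are given. A *design* chooses the signs, possibly at random, knowing $N,K,M,\rho$. The fusion center knows the matrices. We distinguish three kinds of design:

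- A *one-stage* (non-adaptive) design fixes all matrices in advance.
- A *two-stage* design lets a second batch of matrices depend on the measurements of a first batch.
- A *sequential* design lets $\Psi_j$ depend on $y_1,\dots,y_{j-1}$.

Our lower bounds concern the *Gaussian test case*, in which $\Omega$ is a uniform $K$-subset and $s_{j,n}\sim\mathcal N(0,\rho)$ on $\Omega$. They therefore also apply to the worst case under (2).

Logarithms are natural unless marked. Put
$$\gamma=\frac{\rho K}{N},\qquad D=K+\frac N{1+\rho},\qquad \beta=\min\{M,\log N,\log(2+\gamma)\}.$$
Here $\gamma$ is the SNR of the whole wideband. We will use the following consequences of the definitions:
$$\gamma\le1\ \Rightarrow\ D\le\frac{3N}{1+\rho};\qquad\qquad \gamma>1\ \Rightarrow\ \rho>1\text{ and }D\le2K.\tag{3}$$
The letters $c,C$ denote positive constants that may change from line to line.

## III. Current Approaches and their Limitations

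### A. Sensing with Independent Entries

Baron et al. [2] proved consistency as $J\to\infty$ for Gaussian matrices. The argument was adapted in [1] to weighted Bernoulli matrices and nearly sparse faded signals.

Ramesh, Murthy and Tyagi [3] proved that $O((K/M+1+\sigma^2)^2\log N)$ samples suffice for subgaussian signals and independent subgaussian entries when $M\ge(\log K)^2$. Their noise, of variance $\sigma^2$, is added after mixing. They gave a matching lower bound for noiseless Gaussian matrices with $M<K/2$, and treated deterministic signals in [4]. For noise added before mixing, Aeron, Saligrama and Zhao [5] proved a lower bound of order $N\log N/\mathrm{SNR}$ on the number of Gaussian measurements of a single vector.

### B. Sensing with Designed Entries

Hashing coordinates into pools is standard in sketching [6]. Pooled energy tests were used for adaptive spectrum sensing in [7], [8]. Cho, Xu and Lai [9] studied one mixed observation per independent realization, and bounded the number of observations in terms of Chernoff information.

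The energy test below is an instance of these pooling ideas, and we claim no novelty for its principle. It extracts at most one bit per branch, so it cannot improve on $J\asymp K\log N/M$. The main work of this paper is to gain the further factor $\beta$ with binary entries, and to prove that no design gains more.

## IV. The Proposed WSS Technique

### A. The Proposed Spectrum Recovery Approach

We first take all weights equal to one. General weights are handled in Section IV-D.

One branch serves as a reference. Given $B\in\{0,1\}^{(M-1)\times N}$, an SU draws independent uniform signs $\sigma_n$. It uses the reference row $(\sigma_n)_n$ and the rows $(\sigma_n(1-2B_{in}))_n$. Each row, taken alone, is a uniform Bernoulli sequence. Half the difference between the reference output and output $i$ is
$$\sum_nB_{in}\sigma_nx_n.$$
The variables $\sigma_nx_n$ again satisfy (1) and (2). We may therefore assume that each SU observes $Bx$ for a $0/1$ matrix $B$ of our choice with $M-1$ rows. We may also add vacant *dummy* bands, whose noise the fusion center simulates.

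**Algorithm 1: Occupancy recovery by voting**

1. Split the SUs into $R$ disjoint rounds.
2. In each round, run one of the tests below with fresh randomness. The test gives each band zero or one vote.
3. Return the bands whose vote count exceeds a threshold.

*Energy test, with pool size $b$.* Pad the bands with dummies to a multiple of $b$, and partition them uniformly into pools of size $b$. Each pool takes one row, which measures its sum. All bands of a pool get a vote if this sum exceeds $\sqrt b$ in absolute value.

*Codeword test, with length $m\le M-1$ divisible by 4.* Form $H=\lceil24K/m\rceil$ groups, each with $L=2^{m/4}$ bins. Send every band independently to a uniform bin of a uniform group. Give each bin $p$ an independent uniform codeword $c_p\in\{0,1\}^m$. A group takes $m$ rows of one SU, which measure
$$v=\sum_pc_pz_p,\qquad z_p=\sum_{n\text{ in bin }p}x_n.$$
Call a set $T$ of bins *feasible* if $|T|\le m/4$ and $v$ is within distance $\eta=2^{-m}\sqrt\rho$ of $\operatorname{span}\{c_p:p\in T\}$. Choose a smallest feasible set and give a vote to every band in its bins. If no set is feasible, give no votes.

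### B. Correctness and Optimality of the Proposed Approach

**Theorem 1.** *Fix $\theta\in(0,1)$ and $g\ge1$. There are $c,C,N_1$, depending only on $\theta$ and $g$, with the following property. Let $N\ge N_1$, $1\le K\le N^\theta$, $\rho>0$ and $2\le M\le D$. Let the weights be arbitrary, and put*
$$J_0=\Big(1+\frac1\rho\Big)^2\frac{D\log N}{M\beta}.$$

*(a) There is a one-stage design with at most $CJ_0$ SUs that, for each $\Omega$ with $|\Omega|\le K$ and all signal laws satisfying (2), recovers $\Omega$ with probability at least $1-1/N$.*

*(b) In the Gaussian test case, any one-stage design and decoder that succeed with probability at least $2/3$ use at least $cJ_0$ SUs.*

*Remark 1.* The energy test needs only comparisons and counting. The codeword test searches $2^{O(m^2)}$ sets per group. Decoding is thus polynomial in $N$ and $J$ whenever $\beta=O(\sqrt{\log N})$, and in particular for every fixed $M$.

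*Proof of Theorem 1 for unit weights.* Part (a) follows from Proposition 1 when $\beta$ is below an absolute constant $\beta_0$, and from Proposition 2 otherwise. Part (b) will follow from Propositions 3 and 4.

**Proposition 1.** *With the energy test, $C(1+1/\rho)^2(D/M)\log N$ SUs suffice to classify each band with error probability at most $N^{-2}$.*

*Proof.* Let $q(t)=\mathbb P(|t+Z|>1)$ for $Z\sim\mathcal N(0,1)$. This function is even and strictly increasing in $|t|$, and $q''(0)>0$. Hence $q(t)-q(0)\ge c\min\{t^2,1\}$.

By (2), an occupied band has $|s|\ge\sqrt\rho/4$ with probability at least $1/2$. So there is an absolute $c_0\in(0,1)$ such that
$$\mathbb E\,q(s/\sqrt b)\ge q(0)+\Delta,\qquad\Delta=c_0\min\{\rho,1\},$$
whenever $1\le b\le\max\{1,\rho\}$. Take
$$b=\max\big\{1,\lfloor\min\{\rho,\ c_0N/(4K)\}\rfloor\big\}.$$

A given band shares its pool with another occupied band with probability at most $\Delta/4$. Indeed, this probability is zero if $b=1$. If $b\ge2$, then $\rho\ge2$ and the probability is at most $Kb/N\le c_0/4=\Delta/4$.

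The vote probability is therefore at most $q(0)+\Delta/4$ for a vacant band, and at least $q(0)+3\Delta/4$ for an occupied band. Use $R=\lceil16\Delta^{-2}\log N\rceil$ rounds and the threshold $R(q(0)+\Delta/2)$. Hoeffding's inequality bounds the error by $e^{-R\Delta^2/8}\le N^{-2}$.

A round has $\lceil N/b\rceil\le CD$ pools. Since $2\le M\le D$, it takes at most $CD/M$ SUs. ∎

The codeword test relies on a stable form of Odlyzko's observation [10] that a $d$-dimensional subspace contains at most $2^d$ vertices of the cube.

**Lemma 1.** *If $V\subset\mathbb R^m$ is a subspace of dimension $d$, at most $2^d$ points of $\{0,1\}^m$ are at distance less than $1/(2\sqrt{d+1})$ from $V$.*

*Proof.* In a basis matrix of $V$, choose a set $I$ of $d$ rows with the largest absolute determinant. By Cramer's rule, all $v\in V$ satisfy $v_i=\sum_{k\in I}\alpha_{ik}v_k$ with $|\alpha_{ik}|\le1$.

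Suppose two distinct points as in the statement agree on $I$. Their difference is $v+e$, with $v\in V$ and $\|e\|<1/\sqrt{d+1}$, and $v_k=-e_k$ on $I$. At a coordinate $i$ where the points differ,
$$1=\Big|e_i-\sum_{k\in I}\alpha_{ik}e_k\Big|\le\sqrt{d+1}\,\|e\|<1.$$
This is impossible, so each such point is determined by its coordinates in $I$. ∎

**Proposition 2.** *If $\beta\ge\beta_0$, then with the codeword test $CK\log N/(M\beta)$ SUs suffice to classify each band with error probability at most $N^{-2}$.*

*Proof.* Take $m=4\lfloor\beta/12\rfloor$. For large $\beta_0$ we have $\beta/4\le m\le M/3$ and $\gamma\ge8^m$. By (3), $M\le2K$.

Fix a band $n$ and a round. Let $A$ be the set of bins in the group of $n$ that contain an occupied band. We bound four sources of error.

*Overload.* The number of other occupied bands in the group is binomial with mean at most $m/24$. Thus $\mathbb P(|A|>m/4)\le(e/6)^{m/4}\le2^{-m/4}$.

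*Collision.* Another occupied band falls in the bin of $n$ with probability at most $K/(HL)\le m2^{-m/4}$.

*Noise.* The noise part of $v$ has mean squared norm at most $m(1+N/H)\le m^2N/K$. Its norm exceeds $\eta$ with probability at most $m^24^m/\gamma\le m^22^{-m}$. Outside this event and overload, $A$ is feasible.

*A competing set.* Condition on an assignment of bands with $|A|\le m/4$. Fix $T\ne A$ with $|T|\le|A|$, and write $A\setminus T=\{p_1,\dots,p_t\}$. Then $t\ge1$ and $|T\setminus A|\le t$.

Let $d_i$ be the distance from $c_{p_i}$ to the span of the codewords of $T\cup\{p_1,\dots,p_{i-1}\}$. When $d_i>0$, let $e_i$ be the corresponding Gram–Schmidt unit vector. Feasibility of $T$ requires $|\langle e_i,v\rangle|\le\eta$. Moreover, $\langle e_i,v\rangle$ equals $d_iz_{p_i}$ plus terms that do not involve $z_{p_1},\dots,z_{p_i}$.

The $z_p$ are independent, and those with $p\in A$ have densities at most $\rho^{-1/2}$. Integrating over $z_{p_1},z_{p_2},\dots$ in this order gives
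$$\mathbb P(T\text{ feasible}\mid\text{codewords})\le\prod_{i=1}^t\min\{1,\ 2^{1-m}/d_i\}.$$

Expose the codewords of $T$ first, and then $c_{p_1},c_{p_2},\dots$. Each preceding span has dimension at most $m/2-1$. By Lemma 1, $d_i<1/(2\sqrt m)$ has conditional probability at most $2^{-m/2-1}$. Each factor therefore has conditional mean at most
$$2^{-m/2-1}+4\sqrt m\,2^{-m}\le2^{-m/2}.$$
For each $t$ there are at most $|A|^t(L+1)^t\le(mL)^t$ sets $T$. Hence some competing set is feasible with probability at most $\sum_{t\ge1}(m2^{-m/4})^t\le2m2^{-m/4}$.

Outside these four events, the test selects $A$ and votes correctly on $n$. For large $\beta_0$, their total probability is at most $2^{-m/5}$. A majority over $R=\lceil40\log_2N/m\rceil$ rounds then errs with probability at most $2^R2^{-mR/10}\le N^{-2}$.

An SU hosts $\lfloor(M-1)/m\rfloor\ge M/(4m)$ groups, so a round takes at most $CK/M$ SUs. Finally, $R\le C\log N/\beta$ because $\beta\le\log N$. ∎

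We turn to the lower bounds. Deleting dependent rows, we may assume that an SU's matrix $\Psi$ has full row rank $r\le M$. Write $\psi_n$ for its columns, and set
$$G=\Psi\Psi^T,\qquad\Sigma_A=G+\rho\sum_{n\in A}\psi_n\psi_n^T.$$
In the Gaussian test case, $y\sim\mathcal N(0,\Sigma_\Omega)$ given $\Omega$ and $\Psi$. The next proposition uses the usual Fano arguments, as in [3], [5].

**Proposition 3.** *Let $K\le N^\theta$ with $N$ large. In the Gaussian test case, any one-stage design with real entries and success probability at least $2/3$ satisfies*
$$J\ge c\,\frac{1+\rho}{\rho^2}\,\frac{N\log N}M\qquad\text{and}\qquad J\ge c\,\frac{K\log N}{M\log(1+\gamma)}.\tag{4}$$

*Proof.* All information quantities are conditioned on the matrices. Write $\Omega=\Omega_0\cup\{\nu\}$, where $\nu$ is a uniform element of $\Omega$ and $|\Omega_0|=K-1$, and reveal $\Omega_0$. The SUs are independent given $\Omega$, so Fano's inequality gives
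$$\sum_jI(\nu;y_j\mid\Omega_0)\ge c\log N.\tag{5}$$
Put $u_n=\rho\psi_n^T\Sigma_{\Omega_0}^{-1}\psi_n$. Using $\mathcal N(0,\Sigma_{\Omega_0})$ as a reference law, for each value of $(\Omega_0,\Psi)$ we have
$$I(\nu;y)\le\frac1{2(N-K+1)}\sum_{n\notin\Omega_0}\big(u_n-\log(1+u_n)\big).\tag{6}$$
The numbers $\psi_n^TG^{-1}\psi_n$ lie in $[0,1]$ and sum to $r$. Thus $u_n\le\rho$ and $\sum_nu_n\le\rho M$. For $u\le\rho$,
$$u-\log(1+u)\le\frac{u^2}{1+u}\le\frac{u\rho}{1+\rho}.$$
Together with (5) and (6), this proves the first bound.

Averaged over $\Omega$, the covariance of $y$ is $(1+\gamma)G$, while $\Sigma_\Omega\succeq G$. The Gaussian maximum entropy bound gives $I(\Omega;y)\le\frac M2\log(1+\gamma)$. Since $\log\binom NK\ge(1-\theta)K\log N$, Fano's inequality proves the second bound. ∎

Both bounds vanish as $\rho\to\infty$. The next one does not depend on $\rho$. Its proof combines the subsampling bound for leverage scores of Cohen et al. [11], a maximum-volume basis as in [12], and a standard change of measure.

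**Proposition 4.** *Consider the Gaussian test case and a sequential design with real entries, each of whose matrices has at most $L$ distinct columns. Let $\varepsilon\in(0,1)$, $a>0$ and $t=1+(M+1)/\varepsilon$. Every decoder satisfies*
$$\mathbb P(\hat\Omega=\Omega)\le\frac1{2a}+\big((L+1)\sqrt t\,e^a\big)^{JM}\Big(\frac KN\Big)^{(1-\varepsilon)K}.\tag{7}$$

*Proof.* Condition on the internal randomness of the design and the decoder. Let $\Omega_0$ be a uniform subset of $\Omega$ of size $K_0=\lfloor\varepsilon K\rfloor$, independent of the measurements given $\Omega$. The design does not see $\Omega_0$.

Consider SU $j$, and condition on $\Omega$ and the earlier measurements. This fixes $\Psi$ and leaves $\Omega_0$ uniform. Put $u_n=\rho\psi_n^T\Sigma_{\Omega_0}^{-1}\psi_n$. For $n\notin\Omega_0$, the Sherman–Morrison formula gives
$$\frac{u_n}{1+u_n}=\rho\psi_n^T\Sigma_{\Omega_0\cup\{n\}}^{-1}\psi_n.$$
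For every set $A$ we have $\sum_{n\in A}\rho\psi_n^T\Sigma_A^{-1}\psi_n\le r$. If $n$ is uniform in $\Omega\setminus\Omega_0$, then given $A=\Omega_0\cup\{n\}$ it is uniform in $A$. Therefore
$$\mathbb E\sum_{n\in\Omega\setminus\Omega_0}\frac{u_n}{1+u_n}\le\frac{(K-K_0)r}{K_0+1}\le\frac r\varepsilon.\tag{8}$$

Among the columns indexed by $\Omega\setminus\Omega_0$, choose a basis of their span with maximum volume. Let $U$ be the matrix of these columns, and put
$$Q=\Sigma_{\Omega_0}+\rho UU^T\preceq\Sigma_\Omega.$$
For $n\in\Omega\setminus\Omega_0$, maximality gives $\psi_n=U\alpha$ with $\|\alpha\|_\infty\le1$. Since $\rho U^TQ^{-1}U\preceq I$ and $Q\succeq\Sigma_{\Omega_0}$,
$$\rho\psi_n^TQ^{-1}\psi_n\le\min\{M,u_n\}\le(M+1)\frac{u_n}{1+u_n}.$$
By (8), $\mathbb E\operatorname{tr}(Q^{-1}\Sigma_\Omega)\le r+(M+1)r/\varepsilon=rt$. So the nonnegative variable $Y_j=y_j^TQ^{-1}y_j/(2t)$ has mean at most $M/2$.

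Given $\Omega_0$ and $\Psi$, there are at most $(L+1)^M$ matrices of the form $Q$, one for each set of at most $M$ distinct columns. Let $q_j$ be the uniform mixture of the corresponding densities $\mathcal N(0,tQ)$. It depends only on $\Omega_0$ and the earlier measurements.

The true conditional density $p_j$ of $y_j$ is at most $(2\pi)^{-r/2}(\det Q)^{-1/2}$, because $Q\preceq\Sigma_\Omega$. Keeping one term of the mixture, we get
$$p_j(y_j)/q_j(y_j)\le(L+1)^Mt^{M/2}e^{Y_j}.$$
By Markov's inequality, $\sum_jY_j\le aJM$ except with probability $1/(2a)$. On that event,
$$\prod_jp_j\le\Lambda\prod_jq_j,\qquad\Lambda=\big((L+1)\sqrt t\,e^a\big)^{JM}.$$

Given $\Omega_0$, the product $\prod_jq_j$ is one probability density, the same for all $\Omega\supset\Omega_0$. The set $\Omega$ is uniform over $\binom{N-K_0}{K-K_0}\ge(N/K)^{(1-\varepsilon)K}$ values, whose decoding regions are disjoint. Integrating the last inequality over these regions and averaging proves (7). ∎

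We can now prove part (b). If $\gamma\le1$, it follows from (3), the first bound in (4), and $\beta\ge\log2$.

If $\gamma>1$, then $J_0\le8K\log N/(M\beta)$ by (3). Apply (7) with $\varepsilon=1/2$, $a=3$ and $L=\min\{2^M,N\}$. Since $M\le D=O(N)$, success probability $2/3$ forces
$$J\ge c\,\frac{K\log N}{M\min\{M,\log N\}}.$$
Together with the second bound in (4), this gives $J\ge cJ_0$. ∎

### C. The Sharp Threshold at High SNR

Proposition 4 limits each SU to about $M^2$ bits. We now show that the leading constant is correct.

**Theorem 2.** *Take unit weights and fix $\theta,\delta\in(0,1)$. Let $N\to\infty$ with*
$$K\le N^\theta,\qquad M\to\infty,\qquad M=o(\min\{K,\log N\}),\qquad\gamma\ge2^{5M^2},$$
*and put $J_1=K\log_2(N/K)/M^2$.*

*(a) In the Gaussian test case, every sequential design with at most $(1-\delta)J_1$ SUs has success probability tending to zero.*

*(b) A two-stage design with at most $(1+\delta)J_1$ SUs has success probability tending to one, uniformly over $|\Omega|\le K$ and the laws in (2).*

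*(c) If $K=N^{o(1)}$, a one-stage design achieves the guarantee in (b).*

*Proof.* For (a), use (7) with $L=2^M$, $\varepsilon=1/M$ and $a=\sqrt M$. The bound becomes
$$o(1)+2^{(1+o(1))JM^2-(1-1/M)K\log_2(N/K)},$$
which tends to zero.

For (b) and (c) we use a theorem of Odlyzko [10]. If $p\le M-10M/\log M$, the span of $p$ independent uniform vectors of $\{\pm1\}^M$ contains a sign vector other than these vectors and their negatives with probability $O(M^3(3/4)^M)$.

Fix a small $\varepsilon\in(0,1/4)$ and put $m=M-1$. Constants may now depend on $\varepsilon$. For $k\le(1-\varepsilon)m$ independent uniform vectors $c_i\in\{0,1\}^m$, Odlyzko's theorem implies
$$\mathbb P\big(\operatorname{span}\{c_i\}\cap\{0,1\}^m\ne\{0,c_1,\dots,c_k\}\big)\le e^{-cM}.\tag{9}$$
To see this, map $c$ to $(1,\mathbf1-2c)\in\{\pm1\}^M$. The images of $0,c_1,\dots,c_k$ have the law of $k+1$ uniform sign vectors, after sign changes that make the first vector and all first entries positive. If $c$ is in the span of the $c_i$, its image is in the span of these images.

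*The span test.* A round has $H=\lceil K/((1-2\varepsilon)m)\rceil$ SUs. Each band $n$ independently picks a uniform SU and a uniform codeword $c_n\in\{0,1\}^m$. An SU measures $v=\sum c_nx_n$ over its bands.

Let $\mathcal V$ be the family of subspaces of $\mathbb R^m$ spanned by $0/1$ vectors, so that $|\mathcal V|\le2^{m^2}$. Choose $\hat V\in\mathcal V$ of least dimension within distance $\eta=2^{-2M^2}\sqrt\rho$ of $v$. If $\hat V$ contains at most $M$ points of $\{0,1\}^m$, give a vote to each band of this SU whose codeword lies in $\hat V$. Otherwise give no votes.

*One round.* Fix a band $n$, and let $V$ be the span of the occupied codewords at its SU. The noise in $v$ has mean squared norm at most $M^2N/K$. Its norm exceeds $\eta$ with probability at most $M^22^{-M^2}$.

Suppose $W\in\mathcal V$ does not contain $V$. Then some occupied codeword lies outside $W$. Its squared distance to $W$ is a ratio of positive integer Gram determinants, and so is at least $m^{-m}$ by Hadamard's inequality. By (2), $v$ is within $\eta$ of $W$ with probability at most $2\eta m^{m/2}/\sqrt\rho$. A union bound gives, for large $M$,
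$$\mathbb P(\hat V\ne V)\le M^22^{-M^2}+2^{m^2+1-2M^2}m^{m/2}\le2^{-M}.$$

If $n$ is vacant, $c_n$ is independent of $V$. So $n$ gets a vote with probability at most $M2^{-m}+2^{-M}\le2M2^{-m}$.

If $n$ is occupied, the Chernoff bound shows that its SU has at most $(1-\varepsilon)m$ occupied bands, except with probability $e^{-cM}$. By (9), it then fails to get a vote with total probability at most $e^{-cM}$, for a smaller $c$.

*The first stage.* Run $R=\lceil(1+3\varepsilon)\log_2(N/K)/m\rceil$ rounds, and list the bands with more than $(1-\varepsilon)R$ votes. This takes
$$RH=\Big(\frac{1+3\varepsilon}{1-2\varepsilon}+o(1)\Big)J_1$$
SUs, which is below $(1+\delta/2)J_1$ for small $\varepsilon$. A vacant band is listed with probability at most
$$2^R(2M2^{-m})^{(1-\varepsilon)R}\le(K/N)^{1+\varepsilon}.$$
An occupied band is missed with probability at most $2^Re^{-cM\varepsilon R}\le(K/N)^{c'}$, for some $c'\in(0,\varepsilon]$. The expected number of mistakes is thus at most $2K(K/N)^{c'}$. It tends to zero if $K=N^{o(1)}$, which proves (c).

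*The second stage.* We correct the list, as is done in multistage group testing [13]. Put $K'=\max\{M,\lceil K/M\rceil\}=o(K)$. By Markov's inequality, with probability tending to one the first stage makes at most $K'$ mistakes. The list then has at most $2K$ bands. If it is longer, we declare failure.

To find the missed bands, replace the listed bands by dummies and apply Theorem 1(a) with $K'$ in place of $K$. Here $M\le K'$ and $\rho K'/N\ge2^{5M^2}/M$, so the corresponding value of $\beta$ is $M$. The cost is $O(K'\log N/M^2)=o(J_1)$ SUs.

In the same stage, let $R'$ further SUs measure each listed band alone, voting for it when $|x|>\rho^{1/4}$. By (2) and Chebyshev's inequality, each vote is wrong with probability at most $2\rho^{-1/4}$. Since $\rho\ge N^{1-\theta}$, a constant $R'=R'(\theta)$ makes the majority wrong with probability $o(1/N)$. This costs $R'\lceil2K/m\rceil=o(J_1)$ SUs, and proves (b). ∎

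### D. Non-uniform Sensing Matrices

We complete the proof of Theorem 1 by allowing arbitrary block weights.

For (a), give each block its own SUs. When sensing block $i$, set the columns of $B$ outside that block to zero, so that those bands cancel against the reference branch. Multiply the differences by $\omega_i$, and replace the cancelled bands by dummies. Propositions 1 and 2 then apply unchanged. The number of SUs grows by a factor $g$, and each band is still misclassified with probability at most $N^{-2}$.

For (b), a decoder with success probability $2/3$ for uniform $\Omega$ is covered by the same proofs, as follows. Proposition 3 already allows arbitrary real matrices. Proposition 4 applies with $L=\min\{g2^M,N\}$, which changes only the constant. ∎

## V. Performance Comparison

The next theorem shows that the gain cannot be obtained by changing only the decoder of [1].

**Theorem 3.** *Fix $\theta\in(0,1)$ and $g$, and let all signs be independent and uniform, with arbitrary block weights. There is $c=c(\theta,g)>0$ such that, for large $N$, $K\le N^\theta$ and $2\le M\le cD$, the following holds. A decoder that recovers each $K$-set with probability at least $2/3$ from $\mathcal N(0,\rho)$ signals needs*
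$$J\ge c\Big(1+\frac1\rho\Big)^2\frac{D^2}{M^2}\log N.$$

*Proof.* Draw $\Omega$ uniformly from the $K$-subsets of the largest block, and reveal all entries of $x_j$ in the other blocks. This leaves the Gaussian test case with unit weights and at least $N/g$ bands. It changes $D$ by at most a factor $g$, and the sparsity condition holds with exponent $(1+\theta)/2$. So it suffices to treat $g=1$.

We use (5) and (6), together with $u-\log(1+u)\le u^2/2$. We also use the following consequence of [14, Thm. 5.39]. If $X$ is an $M\times k$ matrix of independent uniform signs and $M\le ck$, then $XX^T\succeq(k/4)I$ except with probability $2e^{-ck}$.

If $\gamma\le1$, apply this to $\Psi$. On the good event $u_n\le4\rho M/N$, and always $u_n\le\rho$. Each term of (5) is therefore at most
$$4\rho^2M^2/N^2+\rho^2e^{-cN}\le C\rho^2M^2/N^2.$$

If $\gamma>1$, apply it to the $K-1$ columns indexed by $\Omega_0$. This is allowed because $2\le M\le2cK$ with $c$ small. On the good event $u_n\le4M/(K-1)$. On the bad event the information is at most $M\log2$, since $y$ depends on $\nu$ only through $\psi_\nu$. Each term of (5) is therefore at most $CM^2/K^2$.

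In both cases, (3) and (5) give the claim. ∎

For $K\le N^\theta$ and $2\le M\le cD$, Theorems 1 and 3 give the following orders for the number of SUs.

| Regime | Independent signs (lower bound) | Algorithm 1 (optimal among one-stage designs) |
|---|---|---|
| $\gamma\le1$ | $\dfrac{N^2\log N}{\rho^2M^2}$ | $\dfrac{(1+\rho)N\log N}{\rho^2M}$ |
| $\gamma>1$, $\beta=\log(2+\gamma)$ | $\dfrac{K^2\log N}{M^2}$ | $\dfrac{K\log N}{M\log(2+\gamma)}$ |
| $\gamma>1$, $\beta=M$ | $\dfrac{K^2\log N}{M^2}$ | $\dfrac{K\log N}{M^2}$ |
| $\gamma>1$, $\beta=\log N$ | $\dfrac{K^2\log N}{M^2}$ | $\dfrac KM$ |

In every row the saving is at least of order $D\beta/M$.

## VI. Conclusions

For $K\le N^\theta$ and $2\le M\le D$, we replaced the limit $J\to\infty$ of [1] by the optimal order of $J$ over all one-stage binary designs, at every SNR. Reaching this order requires abandoning independent entries when $D/M$ is large. The number of bits an SU can supply grows with the SNR only until it reaches order $M\min\{M,\log N\}$. Under the assumptions of Theorem 2 it is asymptotically $M^2$. We have not determined the exact constant at intermediate SNR, or for one-stage designs when $K$ is a fixed power of $N$.
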